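# Exact policy gradients from one trajectory: Necessity and uniqueness of Renewal Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether Renewal Monte Carlo (RMC) has any alternative. RMC waits for exact returns to a start state and combines two regenerative cycles into an update whose mean is a multiple of the performance gradient. We show that, on continuous state spaces, both features are forced. First, when states never repeat, an update with bounded second moment and bounded mean duration that has zero mean at stationary points has no first order response to the gradient. This holds on arbitrarily small neighborhoods of infinitely differentiable models. Second, when there is one renewal state, we classify the updates of polynomial growth that use a fixed number of cycles and have mean parallel to the gradient. Up to symmetrization and baselines, each is the RMC update multiplied by a scalar computed from the remaining cycles. Both results cover discounted and average rewards. We conclude by showing that, for average rewards, the optimal work–variance product is of the order of the mean renewal time even under fast mixing, and that RMC attains this order.

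## I. Introduction

A policy gradient method that learns from a single trajectory must begin each update in the state where the previous update ended. The simplest convergence theory for such methods requires the mean of the update to be a multiple of the gradient, whatever that state is. Renewal Monte Carlo (RMC), proposed by Subramanian and Mahajan [1], meets this requirement by updating at returns to a designated state. Exact returns may be rare or impossible, so [1] also proposes approximate RMC, which accepts returns to a small ball at the price of a bias.

It is natural to hope for something better. If the model is smooth, nearby states behave almost identically, and one might expect to remove the bias by randomizing the radius of the ball. If exact returns occur, one might expect other formulas to work, perhaps with a single cycle. If the model mixes quickly, one might expect not to pay for long cycles. We show that all three hopes fail. Exact renewals are necessary (Theorem 1), the RMC formula is unique (Theorem 2), and its cost has the optimal order (Theorem 3).

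Regenerative gradient estimation, including the use of two independent cycles, goes back to Glynn [2]. Online methods that tolerate a bias are developed in [3], [4]. Unbiased steady state estimators are constructed in [5], [6], and unbiased gradient estimators in [7] and, for general state spaces without regeneration, by Wang and Rhee [8]. These constructions run coupled copies of the system, which a learner on one trajectory cannot do. The closest negative results that we know concern sampling from an unknown stationary law [9] and estimators constrained to be nonnegative [10]. They do not exclude signed unbiased estimators, which exist in settings where exact sampling is unavailable [5], nor do they exclude unknown multiples of a gradient.

Several of our tools are classical. Lemma 1 is a form of the differentiation step in the sequential information inequality [11], [12]. The treatment of estimable quantities as polynomials is due to Halmos [13], and Lemma 3 parallels the description of mean zero augmentation terms in [14]. Concealing a latent state in a large observation space is a familiar device in lower bounds for reinforcement learning [15].

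## II. Online Gradient Estimators

Consider a Markov decision process with states $S_t$, actions $A_t$ from a finite set, and an unknown transition density $p(s'|s,a)$. The state space is a cube in Sec. III, and an interval with one extra point in Secs. IV and V. The reward is $r(S_t)$, where $r$ is known and $|r|\le1$.

The policy $\pi_\theta(a|s)>0$ has parameter $\theta\in\mathbb R^k$, and the first two $\theta$-derivatives of $\log\pi_\theta$ are bounded. We fix $\theta$, write $\nabla$ for the gradient in $\theta$, and set
$$\Lambda_t=\nabla\log\pi_\theta(A_t|S_t),\qquad \Sigma_t=\Lambda_0+\dots+\Lambda_t,\qquad\Sigma_{-1}=0.$$
To exclude trivial cases, we assume:

**(N)** On the continuous part of the state space, $r$ is not a.e. constant, and no nontrivial linear combination of the components of $\nabla\log\pi_\theta(a|s)$ vanishes for all $a$ and a.e. $s$.

For $0<\gamma<1$, the performance is $J(p)=(1-\gamma)\mathbb E[\sum_t\gamma^tr(S_t)\mid S_0=s_0]$ under $\pi_\theta$. For $\gamma=1$, it is the average reward.

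An *online estimator* starts at a given state and has an independent random seed $U$. With respect to $\mathcal F_t=\sigma(U,S_0,\dots,S_t)$, it chooses adapted actions, stops at a stopping time $L$, and returns an $\mathcal F_L$-measurable vector $Z$. Its rules do not depend on $p$. Its actions need not follow $\pi_\theta$, so simultaneous perturbation methods are included.

For a regenerative cycle $\omega=(S_0,A_0,\dots,S_{\ell-1},A_{\ell-1})$ from $s_0$, define
$$\mathsf T=\sum_{t<\ell}\gamma^t,\quad \mathsf R=\sum_{t<\ell}\gamma^tr(S_t),\quad \mathsf T'=\sum_{t<\ell}\gamma^t\Sigma_t,\quad \mathsf R'=\sum_{t<\ell}\gamma^tr(S_t)\Sigma_t .$$
The likelihood ratio variant of RMC averages the statistic
$$\widehat H(\omega_1,\omega_2)=\mathsf T(\omega_1)\mathsf R'(\omega_2)-\mathsf R(\omega_1)\mathsf T'(\omega_2).$$
Suppose the one-step probability of returning to $s_0$ is bounded below. Then $J=\mathbb E\mathsf R/\mathbb E\mathsf T$, $\nabla\mathbb E\mathsf R=\mathbb E\mathsf R'$, and $\nabla\mathbb E\mathsf T=\mathbb E\mathsf T'$ [1]. Hence, for independent cycles,
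$$\mathbb E\widehat H=(\mathbb E\mathsf T)^2\,\nabla J.\tag{1}$$

We will differentiate the mean of an estimator with respect to the model. The following lemma permits this with only one moment of $L$.

**Lemma 1.** *For small $\varepsilon\ge0$, let $d\mathbb P_\varepsilon/d\mathbb P_0=\prod_{j<t}(1+\varepsilon\eta_j^\varepsilon)$ on $\mathcal F_t$. Suppose the $\eta_j^\varepsilon$ are $\mathcal F_{j+1}$-measurable, uniformly bounded, and converge pointwise to $\eta_j$ as $\varepsilon\to0$. Let $L$ be a stopping time that is a.s. finite under each $\mathbb P_\varepsilon$, with $\mathbb E_0L<\infty$. If $Z$ is $\mathcal F_L$-measurable and $\sup_\varepsilon\mathbb E_\varepsilon|Z|^2<\infty$, then*
$$\lim_{\varepsilon\to0}\frac{\mathbb E_\varepsilon Z-\mathbb E_0Z}{\varepsilon}=\mathbb E_0[ZX],\qquad X=\sum_{j<L}\eta_j .$$

*Proof.* Let $W=\prod_{j<L}(1+\varepsilon\eta_j^\varepsilon)$ and $u(y)=y-1-\log y$. Under $\mathbb P_0$, both $\eta_j^\varepsilon$ and $\eta_j$ are martingale differences, and $\mathbb E_0W=1$. By dominated convergence,
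$$\frac{\mathbb E_0u(W)}{\varepsilon^2}=\mathbb E_0\sum_{j<L}\frac{u(1+\varepsilon\eta_j^\varepsilon)}{\varepsilon^2}\longrightarrow\frac12\mathbb E_0\sum_{j<L}\eta_j^2=\frac12\mathbb E_0X^2 .$$
Also, $u(W)/\varepsilon^2\to X^2/2$ pointwise, and hence in $L^1$ by Scheffé's lemma. Since $(\sqrt y-1)^2\le u(y)$, it follows that $(\sqrt W-1)/\varepsilon\to X/2$ in $L^2$. The variables $Z(\sqrt W+1)$ are bounded in $L^2$ and tend pointwise, hence weakly, to $2Z$. Taking the inner product of the two sequences gives the result. ∎

## III. Models Without Renewals

Let the state space be $[0,1]^d$. Let $\mathcal P$ be the set of strictly positive densities that are infinitely differentiable in $(s,s')$, with the $C^\infty$ topology. These models mix geometrically and visit every ball, but never visit a state twice. A *direction* is a smooth function $q(s'|s,a)$ with $\int q\,ds'=0$. We write $D$ for the derivative in $p$.

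We first record how the performance depends on $p$. Let $P$ be the state transition operator on bounded functions. Both $P$ and $\nabla P$ are linear in $p$. For $\gamma<1$, set $G=(I-\gamma P)^{-1}$ and $\nu=(1-\gamma)\delta_{s_0}$. For $\gamma=1$, let $\nu$ be Lebesgue measure and set $G=(I-P+\mathbf 1\nu)^{-1}$. In both cases,
$$J=\nu Gr,\qquad \nabla J=\gamma\,\nu G(\nabla P)Gr.\tag{2}$$

Thus any affine function $\Phi$ of $(J,\nabla J)$ is continuously differentiable in $p$ for the supremum norm, and is analytic along segments. Its derivative in direction $q$ is a finite sum of terms $\nu'Qf$. Here $f$ is bounded, $Q$ is $P$ or a component of $\nabla P$ with $q$ in place of $p$, and $\nu'$ has a bounded density apart from a possible mass at $s_0$ when $\gamma<1$. With $\bar q(s)=\sup_{a,s'}|q(s'|s,a)|$, we get
$$|D\Phi(p)[q]|\le C_p\Big(\int\bar q(s)\,ds+\mathbb 1_{\{\gamma<1\}}\,\bar q(s_0)\Big).\tag{3}$$

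Throughout this section the estimator starts at a fixed state $x$. We require $x\ne s_0$ when $\gamma<1$. This is almost surely the situation after the first transition of the trajectory.

**Theorem 1 (Necessity of renewals).** *Let $\Phi:\mathcal P\to\mathbb R^l$ be an affine function of $(J,\nabla J)$ such that $\Phi(p_0)=0$ and $D\Phi(p_0)$ is onto. Suppose that an online estimator satisfies the following on an open neighborhood $\mathcal O$ of $p_0$:*

1. *$\mathbb E_p[|Z|^2+L]$ is bounded;*
2. *$\mathbb E_pZ=0$ whenever $\Phi(p)=0$.*

*Then $\mathbb E_{p_0+\varepsilon q}Z=o(\varepsilon)$ for every direction $q$.*

*Proof.* We show, one transition at a time, that $Z$ is uncorrelated with the randomness of the transitions.

Shrink $\mathcal O$ so that its densities are uniformly bounded below and $D\Phi$ is onto throughout. Let $\mathcal N=\{p\in\mathcal O:\Phi(p)=0\}$. Write $\mathbb E_p^t$ for expectation when the first $t$ transitions are uniform and the later ones follow $p$. This law has the bounded density $\prod_{j<t}1/p(S_{j+1}|S_j,A_j)$ with respect to $\mathbb P_p$. So, for each $t$, condition 1 also holds for $\mathbb E^t_p$.

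Let $\mathcal W_0$ consist of the constants. For $t\ge1$, let $\mathcal W_t$ consist of the bounded functions of $(S_0,A_0,\dots,A_{t-1},S_t)$ whose integral in the last argument is zero. We claim that
$$\mathbb E_p^t[Zw]=0\qquad\text{for all }p\in\mathcal N,\ w\in\mathcal W_t.\tag{4}$$
For $t=0$, this is condition 2. Assume it for $t$, and fix $p\in\mathcal N$.

*Step 1: Differentiation along $\mathcal N$.* For a direction $q$, set
$$X(q)=\sum_{t\le j<L}\frac qp(S_{j+1}|S_j,A_j).$$
Choose directions $q^1,\dots,q^l$ that $D\Phi(p)$ maps to the standard basis. By the implicit function theorem in the span of $q,q^1,\dots,q^l$, there is a $C^1$ curve in $\mathcal N$ through $p$ with tangent $q-\sum_iD\Phi_i(p)[q]\,q^i$. Differentiate (4) along this curve, using Lemma 1 with stopping time $\max(L,t)$. This gives
$$\mathbb E_p^t[ZwX(q)]=\sum_iD\Phi_i(p)[q]\;\mathbb E_p^t[ZwX(q^i)].\tag{5}$$

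*Step 2: Localization at the current state.* Fix an action $b$, a smooth $\psi$ with $\int\psi=0$, and a bounded $g=g(S_0,A_0,\dots,S_t)$. Choose finitely many smooth functions $\phi_n$ with $\sum_n\phi_n^2=1$ and supports of diameter at most $\rho$. Define
$$q_n(s'|s,a)=\phi_n(s)\mathbb 1_{\{a=b\}}\psi(s'),$$
$$w_n=g\,\phi_n(S_t)-\int g(S_0,\dots,A_{t-1},s)\phi_n(s)\,ds.$$
When $t=0$, omit the integral. In either case $w_n\in\mathcal W_t$.

Let $\kappa(s)=\sum_nw_n\phi_n(s)$ and $\tilde q=\kappa(s)\mathbb 1_{\{a=b\}}\psi(s')$, which is an $\mathcal F_t$-measurable random direction. Summing (5) over the pairs $(w_n,q_n)$ gives
$$\mathbb E_p^t[ZX(\tilde q)]=\sum_i\mathbb E_p^t\big[Z\,D\Phi_i(p)[\tilde q]\,X(q^i)\big].\tag{6}$$
The kernel $\sum_n\phi_n(s)\phi_n(s')$ is bounded by one in absolute value, equals one when $s=s'$, and vanishes when $|s-s'|>\rho$. Therefore $|\kappa|\le2\|g\|_\infty$, and for every $s$,
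$$\kappa(s)\to g\,\mathbb 1_{\{s=S_t\}}\qquad\text{as }\rho\to0.$$

*Step 3: The limit.* When $\gamma<1$, we have $S_t\ne s_0$ a.s. So (3) shows that $D\Phi(p)[\tilde q]\to0$ boundedly and a.s. Since $|Z||X(q^i)|$ is integrable, the right side of (6) tends to zero.

For the left side, let $\eta_j=\mathbb 1_{\{A_j=b\}}\psi(S_{j+1})/p(S_{j+1}|S_j,A_j)$. Orthogonality of martingale differences gives
$$\mathbb E_p^t\big|X(\tilde q)-g\eta_t\mathbb 1_{\{L>t\}}\big|^2=\mathbb E_p^t\sum_{t\le j<L}\big(\kappa(S_j)-g\mathbb 1_{\{j=t\}}\big)^2\eta_j^2 .$$
The sum is at most a constant times $L$. It tends to zero a.s. because *the trajectory never returns to $S_t$*. Hence $\mathbb E_p^t[Zg\eta_t\mathbb 1_{\{L>t\}}]=0$.

The indicator can be removed, because $Zg\mathbb 1_{\{L\le t\}}$ is $\mathcal F_t$-measurable. Absorbing the denominator of $\eta_t$ into the law, we obtain
$$\mathbb E_p^{t+1}\big[Zg\,\mathbb 1_{\{A_t=b\}}\psi(S_{t+1})\big]=0.$$
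Under this law, $S_{t+1}$ is uniform and independent of the past. So the test functions in this display span an $L^2$-dense subspace of $\mathcal W_{t+1}$. This proves (4) for $t+1$.

*Step 4: Conclusion.* Let $q$ be any direction. Apply Lemma 1, expand the $L^2$-convergent sum, and remove the indicators $\mathbb 1_{\{L>t\}}$ as above. Then
$$\lim_{\varepsilon\to0}\frac{\mathbb E_{p_0+\varepsilon q}Z}{\varepsilon}=\sum_{t\ge0}\mathbb E_{p_0}^{t+1}\Big[Z\,q(S_{t+1}|S_t,A_t)\prod_{j<t}p_0(S_{j+1}|S_j,A_j)\Big].$$
Every term vanishes by (4). ∎

The hypothesis on $\Phi=\nabla J$ holds, for example, at $p_0\equiv1$. There $\nabla P=0$, so $\nabla J=0$. By (2), the derivative in direction $\phi(s)\mathbb 1_{\{a=b\}}\psi(s')$ with $\phi(s_0)=0$ equals $\gamma^2\int\psi r\cdot\int\phi(s)\nabla\pi_\theta(b|s)\,ds$. These vectors span $\mathbb R^k$ by (N).

**Corollary 1.**

*(a) Suppose $\nabla J(p_0)=0$ and $D\nabla J(p_0)$ is onto. On no neighborhood of $p_0$ does an online estimator with bounded $\mathbb E_p[|Z|^2+L]$ satisfy $\mathbb E_pZ=C(p)\nabla J(p)$, where the matrices $C(p)$ have bounded inverses.*

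*(b) On no nonempty open subset of $\mathcal P$ does $J$ or $\nabla J$ have an unbiased online estimator with $\mathbb E_p[|Z|^2+L]<\infty$ for each $p$.*

*Proof.* For (a), choose $q$ with $D\nabla J(p_0)[q]\ne0$ and apply Theorem 1.

For (b), let $\Psi$ be $J$ or the first component of $\nabla J$, and let $Z$ estimate $\Psi$. Writing $\mathbb E_1$ for the uniform model,
$$\mathbb E_p[|Z|^2+L]=\sum_t\mathbb E_1\Big[(|Z|^2+t)\mathbb 1_{\{L=t\}}\prod_{j<t}p(S_{j+1}|S_j,A_j)\Big].$$
This is lower semicontinuous in $p$ by Fatou's lemma. Since $\mathcal P$ is open in a complete metric space, Baire's theorem makes it bounded on some nonempty open subset. The function $\Psi$ is nonconstant and analytic along segments, so $D\Psi(p_0)\ne0$ at some point of that subset. Theorem 1, applied to $\Psi-\Psi(p_0)$ and $Z-\Psi(p_0)$, gives a contradiction. ∎

**Remark 1.** Part (a) covers scalar multiples, such as the one in (1), as well as natural gradients and other preconditioned updates. It applies to approximate RMC with any fixed, random, or adaptively chosen radius.

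**Remark 2.** Neither moment exponent in Theorem 1 can be lowered. Let $\gamma=1$ and let $\bar r_n$ be the mean of the first $n$ rewards, so that $\|\bar r_n-J\|_2=O(n^{-1/2})$. Following [16], draw $K\ge1$ with probabilities $w_i\propto2^{-\alpha i}$ and return $Z=\bar r_1+(\bar r_{2^K}-\bar r_{2^{K-1}})/w_K$. This is unbiased for $J$ and has $L=2^K$. For $1\le b\le2$, we have $\mathbb E|Z|^b<\infty$ whenever $\alpha(b-1)<b/2$. Fix $\delta\in(0,1)$. Taking $\alpha$ just below one makes $\mathbb E[|Z|^2+L^{1-\delta}]$ locally bounded. Taking $\alpha$ just above one does the same for $\mathbb E[|Z|^{2-\delta}+L]$.

## IV. Models With a Renewal State

Now let the state space be $\{s_0\}\cup[0,1]$, with $s_0$ a separate point. Let $\mathcal P_0$ consist of the models that have a bounded Borel density with respect to $\delta_{s_0}$ plus Lebesgue measure and satisfy $\inf_{s,a}p(s_0|s,a)>0$. As in the event-triggered communication example of [1], one state recurs and the others do not.

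We consider functions of $N$ independent cycles generated by $\pi_\theta$. Call such a function *tame* if it is Borel and bounded by a polynomial in the cycle lengths. Write $\operatorname{Sym}$ for averaging over permutations of the cycles. Let $\omega^t=(S_0,A_0,\dots,S_t,A_t)$ denote a prefix of $\omega$.

A *baseline term* is a function
$$B=\sum_{i=1}^N\sum_{t<\ell_i}b_i\big(\omega_i^t;(\omega_j)_{j\ne i}\big),$$
where each $b_i$ is tame and averages to zero when the last action of the prefix is drawn from $\pi_\theta$. Such a term has mean zero in every model. The usual baseline $\sum_tv(S_t)\Lambda_t$ is an example.

**Theorem 2 (Uniqueness of RMC).** *Let $z$ be a tame $\mathbb R^k$-valued function of $N$ cycles. Then $\mathbb E_pz$ is a scalar multiple of $\nabla J(p)$ for every $p\in\mathcal P_0$ if and only if*
$$\operatorname{Sym}z=\operatorname{Sym}\big[\widehat H(\omega_1,\omega_2)\,g(\omega_3,\dots,\omega_N)\big]+B\tag{7}$$
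*a.s. in every model, for a tame scalar function $g$ and a baseline term $B$. When $N=2$, $g$ is a constant. When $N=1$, the first term on the right is absent.*

For scalar $\theta$, the hypothesis says only that the mean update vanishes whenever the gradient does. The proof needs two preliminary results.

### A. Hidden memory

A *model with memory* is a model on $\{s_0\}\cup([0,1]\times\mathcal Y)$, for a finite set $\mathcal Y$, with bounded densities and return probability bounded below. The policy, the reward, and the estimator do not see the component in $\mathcal Y$.

Such a model $\tilde p$ can be imitated by models $p_m\in\mathcal P_0$. Split $[0,1]$ into $m$ equal cells, and split each cell into equal pieces labeled by $\mathcal Y$. Let $y_m(s)$ be the label of $s$. To move from $s$, draw a transition of $\tilde p$ from $(s,y_m(s))$, or from $s_0$ if $s=s_0$. If the result is $s_0$, go there. If it is $(s',y')$, go to a uniform point of the piece labeled $y'$ in the cell of $s'$.

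**Lemma 2.** *Start at $s_0$ and fix any rule for choosing actions. For every bounded Borel $f(U,S_0,A_0,\dots,S_t)$, we have $\mathbb E_{p_m}f\to\mathbb E_{\tilde p}f$. The same holds for tame functions of $N$ cycles.*

*Proof.* Condition on $U$. Split the expectation according to the action sequence and the set of times spent at $s_0$, absorbing the indicators into $f$. If $n$ continuous states $x_1,\dots,x_n$ remain, then $f$ is integrated against
$$\sum_{y\in\mathcal Y^n}\Delta_m(x,y)\prod_{j=1}^n|\mathcal Y|\,\mathbb 1_{\{y_m(x_j)=y_j\}}.$$
Here $\Delta_m$ is the product of the transition densities of $\tilde p$, each averaged over the cell of its destination. The functions $\Delta_m$ are uniformly bounded and converge in $L^1$ to the unaveraged product. The product over $j$ is bounded and has mean one on each product of cells, so it converges weak-$*$ to one. This proves the first claim. The second follows by truncation, because cycle lengths have geometric tails uniformly in $m$. ∎

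Let $\mathcal C$ be the set of laws of the visible cycle in models with memory, and let $\mathcal V$ be its linear span. The set $\mathcal C$ is convex: to mix two models, select one at each transition from $s_0$ and store the selection in the memory.

### B. Statistics with mean zero

Every prefix of a cycle is itself a possible cycle. For a function $f$ of one cycle, set $f(\omega^{-1})=0$ and define
$$\delta f(\omega^{t-1},S_t)=\sum_a\pi_\theta(a|S_t)f(\omega^{t-1},S_t,a)-f(\omega^{t-1}),$$
$$\Pi f(\omega)=\sum_{t<\ell}\delta f(\omega^{t-1},S_t).$$
By telescoping, $f-\Pi f$ is a baseline term when $f$ is tame. For functions of several cycles, let $\delta_i$ and $\Pi_i$ act on the $i$-th cycle.

**Lemma 3.** *Suppose $f$ is tame and $\int f\,d\mu_1\cdots d\mu_N=0$ for all $\mu_1,\dots,\mu_N\in\mathcal C$. Then $\delta_1\cdots\delta_Nf=0$ a.e., and $f$ equals a baseline term a.s. in every model.*

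*Proof.* Fix actions $a_0,a_1,\dots$ and bounded probability densities $g_1,g_2,\dots$ on $[0,1]$. Let $\mu^t$ be the cycle law of the following model, whose memory is a clock. At step $j<t$, if the action is $a_j$, move with probability $1/2$ to a point with density $g_{j+1}$. In all other cases, return to $s_0$. With $\mu^{-1}=0$,
$$\int f\,d(\mu^t-\mu^{t-1})=2^{-t}\int\delta f(s_0,a_0,\dots,a_{t-1},s_t)\prod_{j<t}\pi_\theta(a_j|s_j)g_{j+1}(s_{j+1})\,ds_1\cdots ds_t .$$
Apply this identity in each of the $N$ arguments. Since the densities are arbitrary and $\pi_\theta>0$, we get $\delta_1\cdots\delta_Nf=0$ a.e. Hence $\Pi_1\cdots\Pi_Nf=0$ a.e., and so $f=\sum_i(I-\Pi_i)\Pi_1\cdots\Pi_{i-1}f$ a.e. This sum is a baseline term. ∎

### C. Classification of updates

*Proof of Theorem 2.* Sufficiency follows from (1). For necessity, regard the integrals of $\mathsf T,\mathsf R,\mathsf T',\mathsf R'$ as linear forms on $\mathcal V$, and define the homogeneous polynomials
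$$F(\mu)=\int z\,d\mu^{\otimes N},\qquad H(\mu)=\mathsf T(\mu)\mathsf R'(\mu)-\mathsf R(\mu)\mathsf T'(\mu).$$
Subscripts on $F,H,\mathsf R',\mathsf T'$ denote components. By (1), $F$ is a multiple of $H$ at the cycle law of each model in $\mathcal P_0$. We show that $H$ divides $F$.

*Step 1: The quadratic form $H_1$.* Applying $\delta$ to $\mathsf T,\mathsf R,\mathsf T',\mathsf R'$ gives
$$\gamma^t,\qquad\gamma^tr(S_t),\qquad\gamma^t\Sigma_{t-1},\qquad\gamma^tr(S_t)\Sigma_{t-1}.$$
Take $t=2$. By (N), $r(S_2)$ and the first component of $\Sigma_1$ are nonconstant functions of separate variables. So Lemma 3 shows that $\mathsf T,\mathsf R,\mathsf T_1',\mathsf R_1'$ are linearly independent on $\mathcal V$.

Define $\mu_\pm\in\mathcal C$ as follows. Each of the first two transitions returns to $s_0$ with probability $1/2$, and the third returns surely. If the cycle continues, $S_1$ is uniform and $S_2$ has density
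$$1\pm\varepsilon\,\partial_{\theta_1}\log\pi_\theta(A_1|S_1)\Big(r(s)-\int_0^1r\Big),$$
for a small $\varepsilon>0$. Then $\mathsf T'(\mu_\pm)=0$ and, by (N), $\pm\mathsf R_1'(\mu_\pm)>0$. Thus $\pm H_1(\mu_\pm)>0$.

Take any finite subset of $\mathcal C$ that contains $\mu_\pm$ and on whose span $\mathcal U$ the four forms are independent. Its combinations with strictly positive weights form an open convex cone $\mathcal K\subset\mathcal U$. On $\mathcal K$ we have $\mathsf T>0$, and $H_1$ takes both signs, so it has a zero.

*Step 2: $F_1$ vanishes at the zeros of $H_1$ in $\mathcal K$.* Let $\mu$ be such a zero, normalized to have mass one. Since $\partial H_1/\partial\mathsf R_1'=\mathsf T>0$, there are laws $\mu',\mu''\in\mathcal C\cap\mathcal K$ arbitrarily near $\mu$ with $H_1(\mu')<0<H_1(\mu'')$.

Apply Lemma 2 to their mixture with weight $w\in[0,1]$, using the same memory set for all $w$. Let $\mu_{w,m}$ be the cycle law of the imitating model. It is affine in $w$, because $w$ affects only the first transition. For large $m$, the values $H_1(\mu_{0,m})$ and $H_1(\mu_{1,m})$ have opposite signs. So $H_1(\mu_{w_m,m})=0$ for some $w_m$, and the hypothesis gives $F_1(\mu_{w_m,m})=0$.

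The polynomials $w\mapsto F_1(\mu_{w,m})$ have degree at most $N$ and converge pointwise, hence uniformly. Therefore $F_1$ has a zero on the segment $[\mu',\mu'']$. Shrinking the segment to $\mu$ gives $F_1(\mu)=0$.

*Step 3: Divisibility.* Use coordinates on $\mathcal U$ that include the four forms. Division in the variable $\mathsf R_1'$ gives $\mathsf T^NF_1=QH_1+E$, where $Q,E$ are polynomials and $E$ does not involve $\mathsf R_1'$. Near a zero of $H_1$ in $\mathcal K$, the zero set is the graph $\mathsf R_1'=\mathsf R\mathsf T_1'/\mathsf T$ over an open set of the other coordinates. Step 2 therefore gives $E=0$.

Since $H_1$ and $\mathsf T^N$ are coprime, $F_1=\chi H_1$ for a homogeneous polynomial $\chi$ of degree $N-2$. When $N=1$, this means $\chi=0$. The identities $F_jH_1=F_1H_j$ hold on $\mathcal P_0$. They extend to $\mathcal C$ by Lemma 2, and then to $\mathcal U$ as polynomial identities. Hence $F=\chi H$ on $\mathcal U$.

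*Step 4: The quotient is an expectation.* For $\mu\in\mathcal U$, write
$$F_1(\mu+u\mu_+)=\sum_{j=0}^Nf_j(\mu)u^{N-j},\qquad H_1(\mu+u\mu_+)=\sum_{j=0}^2h_j(\mu)u^{2-j}.$$
Each of $f_j(\mu)$ and $h_j(\mu)$ is the integral of a tame function against $\mu^{\otimes j}$, and $h_0=H_1(\mu_+)\ne0$. The coefficient of $u^{N-2-j}$ in $\chi(\mu+u\mu_+)$ satisfies
$$\chi_j=(f_j-h_1\chi_{j-1}-h_2\chi_{j-2})/h_0,\qquad\chi_{-1}=\chi_{-2}=0.$$
By induction, $\chi_j$ is also the integral of a tame function against $\mu^{\otimes j}$. In particular, $\chi(\mu)=\chi_{N-2}(\mu)=\int g\,d\mu^{\otimes(N-2)}$, and the recursion produces the same $g$ for every $\mathcal U$.

Every element of $\mathcal V$ lies in some such $\mathcal U$. So the symmetric function $\operatorname{Sym}(z-\widehat Hg)$ integrates to zero against $\mu^{\otimes N}$ for all $\mu\in\mathcal V$. By polarization it satisfies the hypothesis of Lemma 3, which gives (7). ∎

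Thus one cycle cannot produce a nonzero drift that is always parallel to the gradient. With two cycles, the factor $(\mathbb E\mathsf T)^2$ in (1) is the only possible one, up to a constant.

**Remark 3.** The single run variant in [1, Remark 2] averages $\widehat H(\omega_i,\omega_j)$ over all pairs, including $i=j$. If its mean were a multiple of the gradient in every model, the same would hold for the one-cycle statistic $\widehat H(\omega,\omega)$. By Theorem 2 and Lemma 2, that statistic would then have mean zero under $\mu_+$. But its first component has mean $\mathsf R_1'(\mu_+)>0$. So, for every $N$, this variant fails to follow the gradient in some model.

## V. The Cost of Waiting for Renewals

Theorem 2 concerns a fixed number of complete cycles. We now allow arbitrary stopping and arbitrary actions, and ask whether they reduce the cost. We take $\gamma=1$, where the performance does not depend on the start state and there is no obvious reason to wait for it.

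For $\tau\ge2$, let $\mathcal P_\tau\subset\mathcal P_0$ consist of the models such that, for all $s,\tilde s,a,\tilde a$,
$$\frac1{2\tau}\le p(s_0|s,a)\le\frac1\tau,\qquad\big\|p(\cdot|s,a)-p(\cdot|\tilde s,\tilde a)\big\|_{\rm TV}\le\frac12 .$$
These models mix in a bounded number of steps and have mean cycle length in $[\tau,2\tau]$.

Call an online estimator started at $s_0$ *admissible* if $\mathbb E_pZ=c(p)\nabla J(p)$ on $\mathcal P_\tau$, for a bounded function $c\ge1$. The condition $c\ge1$ fixes the scale of $Z$. The *cost* of the estimator is the work–variance product
$$\sup_{p\in\mathcal P_\tau}\mathbb E_pL\;\cdot\sup_{p\in\mathcal P_\tau}\mathbb E_p|Z-\mathbb E_pZ|^2 .$$

**Theorem 3 (Optimality of RMC).**

*(a) The estimator $\widehat H/\tau^2$ is admissible and has cost at most $C\tau$, where $C$ depends only on the bound on $|\Lambda_t|$.*

*(b) Let the actions be $\pm1$, with $\pi_\theta(a|s)\propto e^{\theta a}$ and $\theta=0$. Let $r=\pm1$ on the two halves of $[0,1]$ and $r(s_0)=0$. Then every admissible estimator has cost at least $(\tau-1)/6$.*

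*Proof.* (a) By (1), $c\in[1,4]$. Also, $\mathbb EL\le4\tau$. It remains to show that $\|\widehat H\|_2=O(\tau^2)$.

By the total variation condition, $h=r-J+Ph$ has a solution with $h(s_0)=0$ and $|h|\le4$. Let $M_t=r(S_t)-J+h(S_{t+1})-h(S_t)$. Both $M_t$ and $\Lambda_t$ are bounded martingale differences for the history of states and actions. Summation by parts gives
$$\mathsf R-J\mathsf T=\sum_{t<\ell}M_t,\qquad \mathsf R'-J\mathsf T'=\sum_{t<\ell}M_t\Sigma_{t-1}+\sum_{t<\ell}\big(M_t+h(S_t)\big)\Lambda_t .$$
We have $\mathbb P(\ell>t)\le e^{-t/(2\tau)}$ and, by Burkholder's inequality, $\|\Sigma_{t-1}\|_4=O(\sqrt t)$. Hence
$$\mathbb E\sum_{t<\ell}|\Sigma_{t-1}|^2\le\sum_t\mathbb P(\ell>t)^{1/2}\|\Sigma_{t-1}\|_4^2=O(\tau^2),$$
$$\|\mathsf T'\|_2\le\sum_t\mathbb P(\ell>t)^{1/4}\|\Sigma_t\|_4=O(\tau^{3/2}).$$
It follows that $\|\mathsf R'-J\mathsf T'\|_2=O(\tau)$. Moreover, $\|\mathsf T\|_2=O(\tau)$ and $\|\mathsf R-J\mathsf T\|_2=O(\sqrt\tau)$. The claim follows from independence of the two cycles and the identity
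$$\widehat H=\mathsf T(\omega_1)(\mathsf R'-J\mathsf T')(\omega_2)-(\mathsf R-J\mathsf T)(\omega_1)\mathsf T'(\omega_2).$$

(b) Let $n$ and $V$ be the two suprema in the cost, which we may assume finite. Fix $K\ge1$. We construct a model with memory in which the reward depends faintly on all the earlier actions of the cycle.

The memory $v$ is either the string of actions taken so far in the cycle, of length less than $K$, or a blank symbol $\dagger$. At $s_0$ it is the empty string. Under action $a$, return to $s_0$ with probability $1/\tau$. Otherwise, draw the visible state with density
$$1+\varepsilon\,\mathbb 1_{\{v\ne\dagger\}}\,2^{|v|}\operatorname{sgn}\Big(a+\sum_iv_i\Big)r(s').$$
Independently, toss a fair coin. Append $a$ to the memory if the coin shows heads, $v\ne\dagger$, and $|v|+1<K$. In all other cases, set the memory to $\dagger$.

All transition laws of the imitating model $p_m$ share a common part of mass at least $\frac1\tau+\frac12(1-\frac1\tau)(1-2^K\varepsilon)$. So for small $\varepsilon\ge0$, we have $p_m\in\mathcal P_\tau$ for all $m$.

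Let $Y_t$ be a simple random walk. In the model with memory, $\mathbb E\mathsf T=\tau$ and $\mathbb E\mathsf T'=0$. The factor $2^{|v|}$ cancels the probability that the memory survives. Thus (1) and Lemma 2 give
$$\nabla J(p_m)\to\frac{\mathbb E\mathsf R'}{\tau}=\varepsilon\beta_K,\qquad\beta_K=\frac1\tau\sum_{t=1}^K\Big(1-\frac1\tau\Big)^t\,\mathbb E|Y_t| .$$

Since $\mathbb P_{p_m}(L>t)\le n/t$, Lemma 2 also shows that the laws of $L$ and $Z$ converge. The second moments of $Z$ are uniformly bounded, because $c$ and $\nabla J$ are bounded on $\mathcal P_\tau$. Therefore, in the model with memory,
$$\mathbb E_\varepsilon L\le n,\qquad\sup_\varepsilon\mathbb E_\varepsilon Z^2<\infty,\qquad\mathbb E_\varepsilon Z\ge\varepsilon\beta_K,\qquad\mathbb E_0Z=0,\qquad\mathbb E_0Z^2\le V.$$

Apply Lemma 1 with the coins included in the filtration. At $\varepsilon=0$, the coins are independent of the seed and of the visible states, so we may average them out of each term. This gives
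$$\beta_K\le\mathbb E_0\Big[Z\sum_{j<L}\xi_j\,r(S_{j+1})\Big].$$
Here $\xi_j$ is the sign of the sum of the current cycle's actions through time $j$ if there are at most $K$ of them, and is zero otherwise. The summands are martingale differences with conditional variance at most $1-1/\tau$. By the Cauchy–Schwarz inequality,
$$\beta_K^2\le Vn(1-1/\tau).$$

As $K\to\infty$, we have $\beta_K\to(1-1/\tau)\,\mathbb E|Y_\Gamma|$, where $\Gamma\ge1$ is an independent geometric variable with mean $\tau$. Since $\mathbb EY_\Gamma^2=\tau$ and $\mathbb EY_\Gamma^4\le3\mathbb E\Gamma^2\le6\tau^2$, Hölder's inequality gives
$$(\mathbb E|Y_\Gamma|)^2\ge(\mathbb EY_\Gamma^2)^3/\mathbb EY_\Gamma^4\ge\tau/6.$$
Hence $Vn\ge(\tau-1)/6$. ∎

## VI. Conclusions

We have shown that the design of RMC is dictated by the requirement of an exact update from one trajectory. Without repeated states, smoothness and mixing do not suffice for such an update. With one repeated state, every tame update from a fixed number of cycles that follows the gradient has the RMC statistic as a factor, up to symmetrization and baselines. For average rewards, neither early stopping nor a different choice of actions improves the order of its worst case cost.

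These results concern exactness and do not prevent learning with a small bias. On $\mathcal P_\tau$, for example, the $K$-step statistic $r(S_K)\Sigma_{K-1}$ has bias $O(K2^{-K})$ and variance $O(K)$, independently of $\tau$. Theorem 2 and the lower bound in Theorem 3 also require validity over models with merely measurable densities, whereas Theorem 1 needs only a small smooth neighborhood. We have not determined whether known smoothness, combined with a rare renewal state, can reduce the cost below order $\tau$.
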